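# Throughput in Asynchronous Networks with Packet Copying

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bunn and Ostrovsky studied end-to-end routing among $n$ nodes, each with room for $C$ packets, when an adversary activates the edges in an arbitrary order. They found that on-line routing loses a factor $\Theta(n)$ in throughput. Their lower bound assumes that a packet leaves a node when it is sent. We remove this assumption, still forbid coding, and prove two results.

- For $C\ge n^6$, a deterministic protocol with global control is $O(\log^6 n)$-competitive in the fully asynchronous model.
- For every $C$, every protocol that only stores, copies and forwards packets has ratio $\Omega(\sqrt{\log n/\log\log\log n})$, even with randomization and global control.

Thus, with global control and $C\ge n^6$, the optimal ratio without coding is $(\log n)^{\Theta(1)}$. Our protocol is not computationally efficient, and we leave open whether local control suffices.

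# 1 Introduction

A router that does not know which link will work next must decide where to leave each packet. In the worst-case model of Bunn and Ostrovsky [6], links come and go without restriction and memory is bounded. These decisions then cost a factor linear in the size of the network.

A router has an obvious way to hedge: it can send a packet and also keep it. However, copies occupy scarce memory, and each packet counts only once at the Receiver. We determine the value of this option up to the exponent of a logarithm.

| Operations on packets | Lower bound on the ratio | Upper bound on the ratio |
|---|---|---|
| Move [6] | $\Omega(n)$ | $O(n)$, with local control and $C\ge 8n^2$ |
| Move or copy (this paper) | $(\log n)^{1/2-o(1)}$ | $O(\log^6 n)$, with global control and $C\ge n^6$ |

## 1.1 Previous Work

<u>End-to-End Communication</u> The closest work is [6], which shows that a version of the Slide protocol [1] is $O(n)$-competitive and gives a matching lower bound. That bound is stated for all deterministic protocols, but its proof assumes that the number of stored packets is conserved across an edge [6, Lemma A.2 and Claim A.3]. It therefore does not cover copying. Later protocols tolerate corrupt nodes and keep the linear ratio [7, 8].

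<u>Routing with Bounded Buffers</u> Balancing algorithms approach optimal throughput when their buffers are much larger than those of the optimum [4, 5]. Other work fixes the topology and lets the adversary choose the traffic [2, 9]. Here the adversary chooses the topology, and both protocols have the same buffers.

<u>Replication</u> Copying is standard in intermittently connected networks [18, 19], where it is usually evaluated under a mobility model. Steering a random process by duplicating its successful runs is the idea behind "go with the winners" algorithms [3].

<u>Network Coding</u> Haeupler, Kim and Médard [10] show that random linear coding with finite buffers attains the off-line cut bound for a batch of messages. This holds with high probability when the schedule is independent of the coding coefficients. Lower bounds for forwarding are known for all-to-all dissemination in dynamic networks [11]. Our lower bound needs only one Sender and one Receiver.

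<u>Cuts and Sparsifiers</u> Our upper bound borrows random projections from the cut-matching game of Khandekar, Rao and Vazirani [14], and an entropy potential from Khandekar, Khot, Orecchia and Vishnoi [13]. Proving existence through duality follows the approach to vertex sparsifiers in [16]. Our use of linear functions on a hypercube was suggested by lower bounds for such sparsifiers [15].

## 1.2 Motivation

A stated aim of [6] is to learn which assumptions improve worst-case throughput. Global control alone does not help, as we recall in Section 3. Coding helps, but it requires relays to alter the data they carry. This leaves the question of how much is lost by relays that keep packets intact, purely because the future is unknown. Off-line, copying gains nothing, so any benefit it brings is a substitute for foresight.

## 1.3 Our Results

**Theorem 1 (Informal)** *Every on-line protocol that only stores, copies and forwards packets loses a factor of at least $(\log n)^{1/2-o(1)}$.*

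**Theorem 2 (Informal)** *With global control, unrestricted computation and memory $C\ge n^6$, a deterministic protocol of this kind loses only a factor $O(\log^6 n)$.*

The schedules in Theorem 1 do not depend on the protocol's actions. Together with [10], the theorem gives an unbounded on-line advantage for coding over forwarding.

Both proofs rest on one effect. Suppose it costs $c$ to place two copies of a packet far apart. If they are held for $c$ steps, their prospects drift apart by about $\sqrt c$, and we may keep the better one. A unit of progress then costs about $\sqrt c$. For Theorem 2 we turn this into a recursion $c\mapsto\sqrt c\cdot\mathrm{polylog}\,n$ that improves any strategy. For Theorem 1 we find a recursion of the same form that strengthens an adversary.

# 2 The Model

There are $n$ nodes: a Sender $S$, a Receiver $R$, and $n-2$ *internal* nodes. The Sender holds an unlimited stream of distinct packets. A *schedule* $\mathcal A$ is a finite sequence of edges, called *rounds*.

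When the edge $uv$ is honored, the pending request from $u$ to $v$, if there is one, is delivered, and likewise from $v$ to $u$. Then $u$ and $v$ may delete packets and submit requests on their edges. The Sender may also submit requests before the first round.

Each directed edge has at most one pending request, and its packet counts toward the memory of the requesting node. An internal node holds at most $C$ packets at the end of a round.

A *forwarding protocol* treats packets as indivisible and may keep a copy of a packet it sends. It has *global control* if its decisions may depend on the whole schedule up to the current round. The controller's computation and bookkeeping are not charged to $C$. A copy is *live* until the controller decides to delete it; the deletion itself can wait until the node's next round.

Let $f_{\mathcal P}(\mathcal A)$ be the number of distinct packets that protocol $\mathcal P$ brings to $R$. Let $\mathrm{OPT}(\mathcal A)$ be the maximum flow from $S$ to $R$ in the time-expanded graph. In this graph each round has capacity 1 in each direction, and each internal node has capacity $C$ between rounds.

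Tracing one copy of each delivered packet back to $S$ shows that $f_{\mathcal P}\le \mathrm{OPT}$. An off-line protocol attains $\mathrm{OPT}$ by following an integral maximum flow.

**Definition 2.1.** A protocol $\mathcal P$ is *$\lambda$-competitive* if there is a function $g$ such that, for every schedule $\mathcal A$,
$$\mathrm{OPT}(\mathcal A)\le\lambda\,\mathbb E f_{\mathcal P}(\mathcal A)+g(n,C).$$

We call $\lambda$ the ratio; [6] uses this word for $1/\lambda$. Throughout, $n$ is sufficiently large, $\log$ is to base 2, and implied constants are absolute.

**Theorem 2.2.** *For every $C\ge1$, every $\lambda$-competitive forwarding protocol has $\lambda=\Omega(\sqrt{\log n/\log\log\log n})$. This holds even for randomized protocols with global control.*

**Theorem 2.3.** *For $C\ge n^6$ there is a deterministic forwarding protocol $\mathcal P$ with global control such that, for every schedule $\mathcal A$,*
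$$\mathrm{OPT}(\mathcal A)\le O(\log^6 n)\,\bigl(f_{\mathcal P}(\mathcal A)+nC\bigr).$$
*It keeps $O(\log n)$ live copies of any packet.*

# 3 A Lower Bound for All Forwarding Protocols

We first recall why moving packets is not enough, using a random version of the adversary of [6]. Put the $m=n-2$ internal nodes in a row between $S$ and $R$, and number the edges of the row $0,\dots,m$. Sweep along the row repeatedly, honoring each edge $C$ times. After each internal edge, exchange the positions of its two nodes with probability $1/2$.

Give each stored, undelivered packet the number of the next edge that its node will use. Without copying, internal edges do not increase the expected sum of these numbers. Edge $0$ adds at most $C$, and each delivery removes $m$. So a sweep delivers at most $C/m$ packets on average, while the optimum delivers $C$.

Copying defeats this adversary, since a packet held at both ends of an edge always advances. Our adversary will instead make nearby copies behave almost alike, and make it expensive to move them apart.

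In this section a node may have any multiple of $C$ as its capacity. Protocols may also choose what to send after seeing the current round, which only helps them.

**Definition 3.1.** An *$(s,c)$-bottleneck* has two terminals and internal nodes of total capacity at most $sC$. For each integer $F\ge 1$ it has a random schedule with the following properties, whichever terminal acts as Sender.

- **(a)** Every outcome of the schedule admits a flow of value $F$.
- **(b)** From any initial contents of the nodes, every on-line forwarding protocol brings the Receiver at most $F/c+4sC$ new packets in expectation.

A single edge honored $F$ times is a $(1,1)$-bottleneck. Given an $(s,c)$-bottleneck and a perfect square $d$, we build a stronger one. Set
$$L=d^2,\qquad F_0=d^3sC,\qquad D=4dF_0 .$$
Place a node of capacity $D$, called a *depot*, at each position $(z,h)\in\{\pm1\}^d\times\{1,\dots,L\}$. Add one copy of the internal nodes of the old bottleneck. The schedule repeats the following *cycle*.

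1. Make $2\sqrt d$ sweeps. A sweep visits every pair of positions $(z,h),(z',h)$ with $z,z'$ differing in one coordinate. For each pair it runs the old bottleneck between the two depots, with parameter $F_0$ and fresh randomness.
2. Draw a uniform $\gamma\in\{\pm1\}^d$. Reassign the depot at $(z,h)$ to $(z,h')$, where $h'=h+\langle\gamma,z\rangle$.
3. *Reflect* the depots that are out of range. If $h'>L$, the depot goes to $(-z,2L+1-h')$. If $h'<1$, it goes to $(-z,1-h')$. Then honor $D$ times the edge from each depot of the first kind to $R$, and from each depot of the second kind to $S$.

Steps 2 and 3 together permute the positions.

**Theorem 3.2.** *Let $d$ exceed a suitable absolute constant, and let $1\le c\le\sqrt d$. With a suitable number of cycles, the construction is a $\bigl(4^ds,\ \sqrt{c\sqrt d}/240\bigr)$-bottleneck.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 2.2.* Apply Theorem 3.2 $k=\lceil\log\log d\rceil$ times, starting from a single edge. With $c_*=\sqrt d/240^2$, the result has
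$$s=4^{dk},\qquad c=c_*^{\,1-2^{-k}}\ge c_*/2 .$$
We can choose $d=\Theta(\log n/\log\log\log n)$ so that $s\le n-2$.

Replace each node of capacity $mC$ by $m$ ordinary nodes. One of them, the gateway, takes over its edges. Before each original round involving the gateway, honor the edges from the gateway to the other $m-1$ nodes.

An integral flow may be assumed to use each round in one direction only. The added rounds let it have a packet, or a free place, at the gateway whenever it needs one. So (a) is preserved. Property (b) is preserved because the large node can simulate its replacements.

A $\lambda$-competitive protocol now satisfies $F\le\lambda(F/c+4nC)+g(n,C)$ for all $F$. Hence $\lambda\ge c$. ∎

# 4 A Polylogarithmically Competitive Protocol

The protocol is driven by a strategy for a finite game with divisible packets. We state the game, describe the protocol, and then analyze it.

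## 4.1 The Cell Game

There are $N\ge2$ *cells* and $T\ge 2$ *steps*, where $T$ is a power of two. Put $\Lambda=\log(NT)$. In step $t$ the input presents a *meeting* $e_t$, which is a pair of cells or is empty. It also presents a *demand* $d_t\in\mathbb Z^N$. A positive entry asks for mass to be removed at a cell, and a negative entry asks for mass to be inserted.

An input is *feasible* if it has a *witness*. This consists of vectors $x_t,y_t\in[-2,2]^N$ with $x_0=0$ such that

- $y_t$ agrees with $x_{t-1}$ outside $e_t$ and has the same sum, and
- $x_t=y_t-d_t$.

The witness may depend on the whole input. There are finitely many feasible inputs.

A *strategy of spread $k$* holds divisible mass, each part of which has a nonempty *copy set* of at most $k$ cells. It starts empty. Write $A^e=A\cup e$ if $A$ meets $e$, and $A^e=A$ otherwise. Step $t$ proceeds as follows, with the strategy knowing only the first $t$ steps of the input.

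1. Each copy set $A$ grows to $A^{e_t}$.
2. The strategy divides the mass with each copy set into portions. A portion is either *kept*, with a nonempty subset of at most $k$ of its cells, or *released* at one of its cells. Released mass leaves the game.
3. The strategy *adds* any amount of new mass with singleton copy sets.

Nothing is kept or added in step $T$. Let $b_t(u)$ be the mass released at $u$ minus the mass added there. The *error* is $\sum_t\|b_t-d_t\|_1$. The *load* of a cell is the mass having a copy there at the end of a step.

**Definition 4.1.** The pair $(k,\Delta)$ is *achievable* if some strategy of spread $k$ has all loads at most $\Delta$, and error at most $\Delta N$, on every feasible input.

**Theorem 4.2.** *Some pair with $k=O(\Lambda)$ and $\Delta=O(\Lambda^6)$ is achievable.*

*Proof.* See Appendix B. ∎

## 4.2 Description of the Protocol

**Cells.** Each internal node has $n$ *core* cells, and $S$ and $R$ have $n^2$ each. Every node $u$ also has a *port* cell $P_{uv}$ for each $v\ne u$. Thus $N\le4n^2$. A cell holds up to $B=\lfloor C/(3n)\rfloor$ packets.

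Let $T$ be the least power of two that is at least $N^2\log^7N$. Take a strategy from Theorem 4.2, with $\Delta$ rounded up to an integer. Then $\Delta=O(\log^6n)$ and $9\Delta N^2\le T$.

**Blocks.** Group the rounds of each edge $uv$ into consecutive *blocks* of $B$. During a block, $u$ sends $v$ a copy of the contents of $P_{uv}$, and $v$ buffers it. The same happens in the other direction. Each request is submitted in the preceding round of the same edge. The ports are empty during the first block.

When a block ends, the controller *lists* the following meetings:

1. the pair $\{P_{uv},P_{vu}\}$;
2. a sequence of pairs among $P_{uv}$ and the core of $u$ whose subsequences, read as transpositions, give every permutation of these cells;
3. the corresponding sequence at $v$.

**Phases.** The controller maintains a family $\mathcal B$ of sets of cells. At the start of a *phase*, its only member is the core of $S$. A listed meeting with transposition $\tau$ replaces $\mathcal B$ by $\mathcal B\cup\tau\mathcal B$. So $\mathcal B$ records all possible positions of $n^2$ tokens that began the phase in the core of $S$.

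A meeting is passed to the strategy only if it changes $\mathcal B$. The phase ends when the core of $R$ enters $\mathcal B$. That step has demand $-1$ on each core cell of $S$ and $+1$ on each core cell of $R$. All other demands are zero.

This input is feasible. In each phase, take a successful movement of the tokens. The indicator of their positions, minus the indicator of the core of $S$, gives a witness.

**Generations.** A *generation* consists of $9\Delta$ phases and is one play of the game. By Lemma 4.3 below it uses at most $T$ steps, and we pad it with empty steps.

**Packets.** We use randomized rounding [17] and then fix the coins. Let $Z=\lfloor B/2\rfloor$. For each step and each core cell of $S$, reserve $Z$ packets. All reserved packets are distinct, and none had reached $R$ when the generation began.

If the strategy adds mass $a$ at that step and cell, then $a\le\Delta$, and each reserved packet is inserted with probability $a/\Delta$. It then follows the strategy's proportions independently of the other packets. Mass added outside the core of $S$ is not represented by packets.

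## 4.3 Competitive Analysis

**Lemma 4.3.** *At most $N^2$ meetings of a phase are passed to the strategy.*

*Proof.* We use a dimension argument familiar from algebraic groups [12]. Let $W$ initially consist of one complex $N\times n^2$ matrix. It has the identity in the rows of the core of $S$, and zeros elsewhere.

At a meeting $e$, replace $W$ by the Zariski closure of the set of products $GX$. Here $X\in W$, and $G$ is arbitrary in the $2\times2$ block indexed by $e$ and agrees with the identity elsewhere. The successive varieties are irreducible and increasing.

We claim that $U\in\mathcal B$ exactly when the minor on rows $U$ does not vanish identically on $W$. This follows by induction. The $U$-minor of $GX$ is a linear combination of the $U$-minor and the $\tau U$-minor of $X$, and $G$ may be the identity or $\tau$.

So whenever $\mathcal B$ grows, $W$ grows strictly and its dimension increases. That dimension is at most $Nn^2\le N^2$. ∎

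**Lemma 4.4.** *The coins can be fixed so that, in every generation, no cell holds more than $B$ packets, and a completed generation releases at least $Zn^2/2$ packets in the core of $R$.*

*Proof.* We may assume that the strategy never releases and adds mass at the same cell in one step, since it could keep that mass instead. The mass added outside the core of $S$ is then at most the error $\Delta N$. The mass released in the core of $R$ is at least $9\Delta n^2-\Delta N$. Hence at least $9\Delta n^2-2\Delta N\ge\Delta n^2$ of it was added in the core of $S$.

Fix an input. A cell holds at most $Z$ packets in expectation, and at least $Zn^2$ packets are released in the core of $R$ in expectation. These counts are sums of independent indicators. By Chernoff's bound, each of the at most $NT+1$ requirements fails with probability at most $e^{-Z/8}$.

The meetings determine the demands, so at most $N^{2T}$ inputs occur. Since $T\log N=O(n^4\log^8n)$ and $Z=\Omega(n^5)$, one choice of coins works for all of them. ∎

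The nodes can carry out this plan. During a block, the live contents of its two ports can only shrink. At the end of the block, each endpoint therefore has every packet that the listed meetings could put into its cells. An internal node needs $n$ core cells, $n-1$ ports and $n-1$ buffers, for at most $3nB\le C$ packets. Each packet is live in $O(\log n)$ cells and in at most as many buffers.

**Lemma 4.5.** *Let $I$ be an interval of rounds in which no phase ends. Any flow from $S$ to $R$ delivers $O(n^2B)$ units during $I$.*

*Proof.* Consider the flow paths that reach $R$ during $I$. Discard those that left $S$ before $I$; their value is at most $nC$.

Call a block *interior* if both it and the preceding block of its edge end in $I$. Discard the paths that use any other block. At most two such blocks of each edge meet $I$, so this loses at most $2n^2B$. Suppose that the remaining value is at least $16n^2B$.

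We transfer this flow to the cells. The flow crossing from $u$ to $v$ in a block is loaded into $P_{uv}$ when the preceding block ends. It enters the core of $v$ when its own block ends. This lowers the stock of an internal node by an amount between $0$ and $2nB$.

Give every internal node an extra initial stock of $2nB$. Its stock then stays between $0$ and $C+2nB\le8nB$. After dividing by $8B$, we have a flow through the listed meetings that fits into unit-capacity ports and internal core cells. It brings at least $2n^2$ units to $R$, and at most $n^2$ of them come from the extra stock.

So there is a flow of value exactly $n^2$ from the core of $S$ to the core of $R$. A flow of this value also fits into those two cores. By integrality it can be taken to be a movement of the $n^2$ tokens. The core of $S$ always belongs to $\mathcal B$, so the phase ends within $I$, a contradiction. ∎

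*Proof of Theorem 2.3.* Suppose that $m$ generations have been completed. Lemma 4.4 gives $f_{\mathcal P}\ge mZn^2/2$. At most $9\Delta(m+1)$ phases have begun, and a round in which a phase ends delivers at most one unit of flow. Lemma 4.5 gives
$$\mathrm{OPT}=O\bigl(\Delta(m+1)n^2B\bigr)=O(\Delta)\,(f_{\mathcal P}+nC).\qquad∎$$

# 5 Conclusion

With global control and $C\ge n^6$, allowing a node to keep what it sends lowers the optimal ratio from linear to polylogarithmic. No forwarding protocol can make it constant.

The main open question is whether a polylogarithmic ratio is possible with local control. Our controller coordinates deletions at distant nodes, and we do not know how to avoid this. The strategy also comes from a linear program of exponential size. Finding an efficient one is open, as are reducing the memory requirement and closing the gap between the exponents $1/2$ and $6$.

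# Appendix

# A Formal Proof of the Lower Bound

We prove Theorem 3.2 in the notation of Section 3. Put
$$s'=4^ds,\qquad \sigma=\sqrt{c/\sqrt d}\le1,\qquad c'=\sigma\sqrt d/240 .$$
For large $d$ we have $c'\ge1$, and the total capacity $sC+L2^dD$ is at most $s'C$. The substitution $h\mapsto L+1-h$, $\gamma\mapsto-\gamma$ exchanges the terminals and preserves the construction. So it suffices to treat the direction from $S$ to $R$.

Define
$$\psi_\gamma(z)=\tfrac14\max\bigl(-1,\min(1,\langle\gamma,z\rangle/\sqrt d)\bigr),\qquad \beta=2D\sum_{z:\langle\gamma,z\rangle>0}\langle\gamma,z\rangle\,\psi_\gamma(z).$$
The number $\beta$ does not depend on $\gamma$. For large $d$, at least a tenth of the points $z$ have $\langle\gamma,z\rangle\ge\sqrt d$. Hence $\sqrt d\,2^dD/20\le\beta\le s'C$. The schedule for parameter $F$ has $\lceil(F+s'C)/\beta\rceil$ cycles.

**Lemma A.1.** *Property (a) holds.*

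*Proof.* Start with stock $D/2$ in every depot. Knowing $\gamma$ in advance, we use Step 1 to bring the stock at each position $(z,h)$ to the target $D(\frac12+\psi_\gamma(z))$.

First consider reaching this target from the uniform stock. Let layer $j$ of the cube consist of the points with $\langle\gamma,z\rangle=2j-d$. Spread the required flow from layer $i$ to layer $i+1$ evenly over the $(d-i)\binom di$ edges between them. For $i\ge(d-1)/2$, this flow is nonnegative and at most
$$\frac D{4\sqrt d}\sum_{j>i}(2j-d)\binom dj=\frac D{4\sqrt d}(d-i)\binom di .$$
The other layers are symmetric. Each edge thus carries at most $D/(4\sqrt d)$.

Passing from one target to another therefore needs at most $D/(2\sqrt d)=2\sqrt d\,F_0$ per edge. Divide this equally among the sweeps, using property (a) of the old bottleneck. Between sweeps all stocks lie in $[D/4,3D/4]$. Within a sweep they change by at most $dF_0=D/4$, so capacities are respected.

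In Step 3, a depot reflected from $z$ to $-z$ at the Receiver's end gives $2D\psi_\gamma(z)$ to $R$. A depot reflected at the Sender's end takes $2D|\psi_\gamma(z)|$ from $S$. This restores the target at every position and delivers $\beta$ in total.

Finally, discard the flow paths that begin in the initial stock. This loses at most $s'C$ and leaves a flow of value at least $F$. ∎

For a nonempty set $A$ of positions, define
$$U(A)=\max_\mu\Bigl\{\mathbb E_\mu h+\sigma\bigl(d-\|\mathbb E_\mu z\|^2\bigr)\Bigr\},$$
where $\mu$ ranges over probability distributions on $A$. Put $U(\emptyset)=0$.

**Lemma A.2.** *Let $A$ be nonempty.*

1. *$U(A)$ lies between $\max_Ah$ and $\max_Ah+d$, and it does not decrease when $A$ grows.*
2. *If $(z,h)\in A$ and $z'$ is adjacent to $z$, then adding $(z',h)$ raises $U$ by at most $\sigma$.*
3. *Step 2 raises $U(A)$ by at most $|A|/(4\sigma)$ in expectation.*

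*Proof.* Statement 1 is immediate. For Statement 2, move the weight of $(z',h)$ to $(z,h)$. Only one coordinate of the mean changes, and its square lies in $[0,1]$.

For Statement 3, let $\mu_*$ be optimal and write $w=\mathbb E_\mu z-\mathbb E_{\mu_*}z$. By first-order optimality, the objective at $\mu$ is at most $U(A)-\sigma\|w\|^2$. After Step 2 it is at most
$$U(A)+\langle\gamma,\mathbb E_{\mu_*}z\rangle+\langle\gamma,w\rangle-\sigma\|w\|^2\ \le\ U(A)+\langle\gamma,\mathbb E_{\mu_*}z\rangle+\frac{\|P\gamma\|^2}{4\sigma}.$$
Here $P$ is the orthogonal projection onto the span of the points $z$ occurring in $A$. The middle term has mean zero, and $\mathbb E\|P\gamma\|^2=\operatorname{rank}P\le|A|$. ∎

**Lemma A.3.** *Property (b) holds with parameters $(s',c')$.*

*Proof.* Let $\Psi$ be the sum of $U(A)$ over the packets that $R$ does not yet have, where $A$ is the set of positions of the depots holding the packet. Between cycles, $0\le\Psi\le(L+d)s'C$. We bound the expected increase of $\Psi$ in a cycle.

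*Step 1.* Consider one run of the old bottleneck. At most $sC$ packets are inside it at the start, and each gains at most $L+d$. Any other packet gains only by reaching one depot from the other, and then it gains at most $\sigma$. Applying the old property (b) in both directions bounds the expected increase by
$$2\sigma(F_0/c+4sC)+(L+d)sC\le3\sigma F_0/c .$$
The inequality holds because $\sigma F_0/c=F_0/(\sigma\sqrt d)\ge d^{5/2}sC$. There are $d^{3/2}L2^d$ runs, so the total is at most $\frac34L2^dD/\sigma$.

*Step 2.* The depots hold at most $L2^dD$ copies. The expected increase is at most $\frac14L2^dD/\sigma$.

*Step 3.* At most $d2^d$ depots are reflected. By Statement 1 of Lemma A.2, reflection raises the potential of a packet they hold by at most $3d$. Each packet sent by $S$ gains at most $2d$. The total is at most $5d^22^dD\le5L2^dD/\sigma$.

A cycle therefore adds at most $6L2^dD/\sigma$ in expectation. Each new packet at $R$ removes at least $L-d$. So the expected number of new packets is at most
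$$2s'C+\frac{F+2s'C}{\beta}\cdot\frac{12\cdot2^dD}{\sigma}\ \le\ 2s'C+\frac{F+2s'C}{c'}\ \le\ \frac F{c'}+4s'C.\qquad∎$$

Lemmas A.1 and A.3 prove Theorem 3.2.

# B Formal Proof of the Bound for the Cell Game

## B.1 Motivation and Definitions

We will show that if $(k,\Delta)$ is achievable and $\Delta\ge2$, then so is $(2k,O(\Lambda^3\sqrt\Delta))$.

By duality, an obstacle to a good strategy is a random input together with values for copy sets and rents for memory. The values behave almost like martingales. A witness can profit from them only by knowing their fluctuations in advance. We use the given strategy to spread pairs of copies through the cells. Those pairs profit from the same fluctuations without foresight, which forces the fluctuations to be small compared with the rents.

A quantity indexed by $t$ is *adapted* if it depends only on the first $t$ steps of the input. Write $\mathbb E_t$ for expectation conditioned on those steps.

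**Definition B.1.** A *$k$-valuation* consists of a distribution on feasible inputs, adapted *rents* $p_t(u)\ge0$, and adapted *values* $V_t(A)\in[-1,1]$ for all sets $A$ of cells. We require that $V_t$ be monotone under inclusion and that
$$\mathbb E_tV_{t+1}(A^{e_{t+1}})\le V_t(A)+p_t(A)\qquad(|A|\le k,\ 1\le t<T),\tag{1}$$
where $p_t(A)=\sum_{u\in A}p_t(u)$. We write
$$v_t(u)=V_t(\{u\}),\qquad Q=N+\mathbb E\sum_{t,u}p_t(u).$$

**Lemma B.2.** *If every $k$-valuation satisfies $\mathbb E\sum_t\langle v_t,d_t\rangle\le\Delta Q$, then $(k,\Delta)$ is achievable.*

*Proof.* Strategies of spread $k$ form a polyhedral cone, with variables for each input prefix $h$. Consider the finite linear program that minimizes $\zeta$ over this cone subject to the following constraints:

- $\varepsilon_h(u)\ge\pm(d_h(u)-b_h(u))$ for all $h$ and $u$;
- $\sum_{h,u}\varepsilon_h(u)\le\zeta$ along each feasible input;
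- all loads are at most $\Delta$.

It is feasible and bounded. Take optimal multipliers. Those of the second family form a distribution on inputs. The two multipliers for $\varepsilon_h(u)$ sum to $\Pr[h]$, so their difference is $\Pr[h]\,v_t(u)$ for some $v_t(u)\in[-1,1]$. On prefixes of positive probability, write the load multipliers as $\Pr[h]\,p_t(u)$.

The Lagrangian is minimized over the cone by the empty strategy. Strong duality gives
$$\zeta_{\min}\le\mathbb E\sum_t\langle v_t,d_t\rangle-\Delta\,\mathbb E\sum_{t,u}p_t(u).\tag{2}$$
It also follows that no strategy makes an expected profit if it pays $v_t(u)$ for adding mass, earns $v_t(u)$ for releasing it, and pays rent on its loads. Prefixes of probability zero play no role here, since a strategy can release everything on reaching one.

Let $V_t(A)$ be the largest expected release price minus rent for a unit of mass whose copy set in step $t$, after growing, is $A$. Put $V_t(\emptyset)=-1$. These values lie in $[-1,1]$, are monotone, and satisfy (1).

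Immediate release gives $V_t(\{u\})\ge v_t(u)$, and the absence of profit gives equality. So we have a $k$-valuation. The hypothesis and (2) yield $\zeta_{\min}\le\Delta N$. ∎

For Sections B.2 to B.4, fix a strategy $\mathcal S$ achieving $(k,\Delta)$ with $\Delta\ge2$. Also fix a $2k$-valuation.

## B.2 Preliminary Lemmas

A *particle* is born at some step and then follows sets
$$A_t\supseteq A_t',\qquad |A'_t|\le2k,\qquad A_{t+1}\subseteq(A_t')^{e_{t+1}},$$
chosen on-line with private randomness. The sets may be empty. Its *value* is $Y_t=V_t(A_t)$.

Its *drift* $\delta_t$ is the expectation of $Y_{t+1}-Y_t$, given the input and its private choices through step $t$. Monotonicity and (1) give
$$\delta_t\le p_t(A_t').\tag{3}$$
A *population* is a divisible mass of particles with adapted births. Its load at $u$ is the mass of particles with $u\in A'_t$. We write $\int$ for summation weighted by mass.

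**Lemma B.3.** *If a population always has total mass at most $2N$ and loads at most $2$, then $\mathbb E\int\sum_t|\delta_t|\le4Q$.*

*Proof.* By (3), $|\delta_t|\le2p_t(A_t')-\delta_t$. The expected sum of a particle's drifts is the expected total change in its value, which is at least $-2$. Sum over the population. ∎

In particular, the lemma applies to one unit of motionless particles at each cell, whose values are $v_t(u)$.

Let $\ell<T$ be a power of two and let $1\le j<T/\ell$. Define $\Pi_j$ as the set of permutations of the cells obtained by going through $e_{(j-1)\ell+1},\dots,e_{j\ell}$ and swapping or not swapping at each meeting. Put
$$\xi_j=v_{(j+1)\ell}-v_{j\ell}.$$
For $\alpha>0$, call a pair of cells $(a,b)$ *hit* at $j$ if $|\xi_j(a)-\xi_j(b)|\ge\alpha$. Define
$$\nu_\ell(\alpha)=\mathbb E\sum_j\max_{\pi\in\Pi_j}\#\{u:(u,\pi u)\text{ is hit at }j\}.$$

**Lemma B.4.** $\displaystyle\ \mathbb E\sum_t\langle v_t,d_t\rangle\le O(\Lambda Q)+8\sum_\ell\int_0^4\nu_\ell(\alpha)\,d\alpha .$

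*Proof.* Choose a witness for each input. Summation by parts gives
$$\sum_t\langle v_t,d_t\rangle=\sum_t\langle v_t,y_t-x_{t-1}\rangle+\sum_{t=1}^{T-1}\langle v_{t+1}-v_t,x_t\rangle-\langle v_T,x_T\rangle .$$
The last term contributes at most $2N$.

If $e_t=\{a,b\}$, the $t$-th term of the first sum is at most $4|v_t(a)-v_t(b)|$. Monotonicity gives
$$\sum_uV_t(\{u\}^{e_t})\ge\sum_uv_t(u)+|v_t(a)-v_t(b)|.$$
Apply (1) to all singletons and telescope. This shows that the first sum has expectation $O(Q)$.

For the second sum, write $x_t$ as a telescoping sum by clearing the binary digits of $t$, starting from the lowest. The second sum becomes
$$\sum_\ell\ \sum_{j\text{ odd}}\langle\xi_j,\ x_{j\ell}-x_{(j-1)\ell}\rangle .$$
For each $\ell$ and $j$, choose a second witness $x'$ for the first $j\ell$ steps, depending only on those steps. The vector $x'_{j\ell}-x'_{(j-1)\ell}$ is known at step $j\ell$ and has entries in $[-4,4]$. By Lemma B.3, its inner products with $\xi_j$ have total expectation $O(Q)$ for each $\ell$.

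It remains to treat $x-x'$, in which the demands cancel. The vector $(x-x'+4)/8$ has entries in $[0,1]$ and changes only by transfers within meetings. By integrality of flows, its evolution from step $(j-1)\ell$ to step $j\ell$ is a convex combination of movements of tokens. Each movement follows some $\pi\in\Pi_j$. Hence $x-x'$ contributes at most
$$8\max_{\pi\in\Pi_j}\sum_u|\xi_j(\pi u)-\xi_j(u)|.$$
Each absolute value is at most 4. Writing it as an integral over $\alpha$ completes the proof. ∎

## B.3 A Population of Linked Pairs

Fix $\ell$ and $\alpha$, and put
$$\theta=\alpha\Lambda\sqrt\Delta\ \ge\alpha .$$
We construct a population whose particles keep sets of size at most $k$.

The steps $j\ell$ with $1\le j<T/\ell$ are *checkpoints*. An *event* is a pair $i=(j,u)$ of a checkpoint and a cell. Let $M\le NT$ be the number of events. Every particle is in one of three kinds of place.

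- **Stores.** Each cell $u$ has a store of mass 1. Its particles have set $\{u\}$ and ignore meetings.
- **Boxes.** For each $\gamma\in\{\pm1\}^M$ there is a box. It runs $\mathcal S$ on the actual meetings, with demands $d^\gamma$ defined below. All its masses are scaled by $2^{-M}/\Delta$.
- **Lost particles.** These have the empty set forever.

Some particles are joined in pairs, called *links*. Each link has an event as its *label*, and a mass $m$ of links has ends of total mass $2m$.

Whenever mass is divided, each particle follows the prescribed proportions independently, regardless of its label and partner. For links, this means that mass is divided according to the product of the two proportions. All masses are therefore deterministic functions of the input.

At checkpoint $j$, just after the meeting has enlarged the copy sets, we do three things.

1. **Retire.** For each label, take a median of the values of the ends of its existing links. Dissolve every link of that label having an end whose value is more than $\theta$ from the median. Both ends continue as unlinked particles.

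2. **Link.** Pair up the unlinked mass in each store $u$, and give the new links label $(j,u)$. Let $\rho_{j,u}\in\mathbb R^M$ be the resulting distribution of labels in that store. Put $r_{j,u}=\sqrt{\rho_{j,u}+1/M}$, coordinatewise, so that $\|r_{j,u}\|=\sqrt2$.

3. **Exchange.** Call $(a,b)$ *far* if $\|\rho_{j,a}-\rho_{j,b}\|_1>1$, and *near* otherwise. Choose $\pi\in\Pi_j$ to maximize the number of far pairs $(u,\pi u)$, and call this number $F_j$. Give box $\gamma$ the demand
$$d^\gamma_{j\ell}=\sum_{u:\,(u,\pi u)\text{ far}}\operatorname{sign}\langle\gamma,\,r_{j,\pi u}-r_{j,u}\rangle\,(\mathbf 1_{\pi u}-\mathbf 1_u).$$

All other demands of the boxes are zero. Each box has a feasible input. To obtain a witness, replace $\pi$ in the terms $\mathbf 1_{\pi u}$ by the successive partial products of its swaps.

We now say how a box obtains and disposes of particles, at any step and cell. The *supply* is the mass released by $\mathcal S$, together with the mass that the store hands over for a negative demand. The *need* is the mass added by $\mathcal S$, together with the mass owed to the store for a positive demand.

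The supply is allotted to the need proportionally. Any surplus becomes lost, and any shortage is filled with newborn unlinked particles. The surplus or shortage equals the scaled error of $\mathcal S$ at that step and cell.

The construction has the following properties.

- **(P1)** The mass born or lost in box $\gamma$ is at most $2^{-M}N$. Hence the population has total mass at most $2N$. Its loads are at most 2, so Lemma B.3 applies.
- **(P2)** Since $d^{-\gamma}=-d^\gamma$, at each event $i$ the store hands over and receives the same mass $w_i$. Demands have entries in $[-2,2]$, so $w_i\le1/\Delta\le1/2$. Also $\sum_iw_i\le F/\Delta$, where $F=\sum_jF_j$.
- **(P3)** Given the input, the two ends of a surviving link with a given label are independent and identically distributed. This holds when the label is created and is preserved by independent motion. Retirement preserves it too, because it conditions the two ends separately on the same requirement.

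Let $K$ be the total mass of retired links.

## B.4 Lemmas Regarding the Links

For a link whose ends have values $Y_t$ and $\tilde Y_t$, put $G_t=Y_t-\tilde Y_t$. Let $X_j$ be the mass of links that exist after checkpoint $j$ and satisfy $|G_{(j+1)\ell}-G_{j\ell}|\ge\alpha/2$. The next lemma is where copying is used.

**Lemma B.5.** $\ \mathbb EK=O(Q/\theta)\ $ *and* $\ \mathbb E\sum_jX_j=O(Q\theta/\alpha^2)$.

*Proof.* Let a link be created at step $t_0$ in store $u$. Let $\tau$ be its retirement step, or $T$ if it is never retired.

The union of the sets of its two ends is itself a particle, with initial value $v_{t_0}(u)$. By monotonicity, its value at step $\tau$ is at least
$$\max(Y_\tau,\tilde Y_\tau)=\tfrac12(Y_\tau+\tilde Y_\tau)+\tfrac12|G_\tau|.$$
By (3), the expected gain of the union is at most the expected rent of the two ends. Summed over all links, this rent is at most $2Q$. By Lemma B.3, the expected gains of the ends themselves sum to at least $-4Q$. Therefore
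$$\mathbb E\int_{\rm links}|G_\tau|\le8Q.\tag{4}$$

Suppose that at some checkpoint a fraction $q$ of the ends with a given label are more than $\theta$ from the median. At most a fraction $2q$ of that label's links are retired. By (P3), such an end has its partner at the median or on the opposite side with probability at least $1/2$.

So at least a fraction $q/2$ of the links are retired with $|G_\tau|>\theta$. Hence $\theta K/4\le\int|G_\tau|$, and (4) gives the first bound.

For the second bound, let $\varphi(g)=g^2/(6\theta)$ for $|g|\le3\theta$, and $\varphi(g)=|g|-3\theta/2$ otherwise. This function is convex, with $|\varphi'|\le1$ and $\varphi(g)\le|g|$. If $|g|\le2\theta$ and $|g'-g|\ge\alpha/2$, then
$$\varphi(g')-\varphi(g)\ge\varphi'(g)(g'-g)+\frac{\alpha^2}{24\theta}.$$
For all $g$ and $g'$, the same inequality holds without its last term.

Every link starts with $G=0$, and every link existing after a checkpoint has $|G|\le2\theta$. Sum these inequalities over the life of each link. By Lemma B.3, the linear terms have total expectation at least $-4Q$. Together with (4), this gives $\frac{\alpha^2}{24\theta}\,\mathbb E\sum_jX_j\le12Q$. ∎

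**Lemma B.6.** *For every $\pi\in\Pi_j$, at most $F_j+16X_j$ of the pairs $(u,\pi u)$ are hit at $j$.*

*Proof.* At most $F_j$ of the pairs are far. Let $(a,b)$ be a near pair that is hit. The label distributions of its two stores have overlap
$$\sum_i\min\bigl(\rho_{j,a}(i),\rho_{j,b}(i)\bigr)\ge1/2.$$
By (P2), at least half of the mass of each label stays in each store until step $(j+1)\ell$. The values of these ends change by $\xi_j(a)$ and $\xi_j(b)$, respectively.

Fix a label. By (P3), the change $\eta$ in the partner's value has the same distribution for an end at $a$ as for an end at $b$. For every $\eta$, one of $|\xi_j(a)-\eta|$ and $|\xi_j(b)-\eta|$ is at least $\alpha/2$.

So the two stores contain a mass of at least $1/4$ of ends of links counted by $X_j$. Each store belongs to at most two pairs, and each link has two ends. The bound follows. ∎

It remains to show that far pairs are rare unless many links are retired.

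**Lemma B.7.** *For every input, $F=O(\Lambda^2\Delta)\,(N+K)$.*

*Proof.* Let $m^\gamma(i,i')$ be the mass that enters box $\gamma$ from a store at event $i$ and next reaches a store at event $i'$. Put
$$m=\sum_\gamma m^\gamma,\qquad \mathcal E=\sum_{i,i'}m(i,i')\,\|r_i-r_{i'}\|^2 .$$
The sums $\mathrm{out}(i)=\sum_{i'}m(i,i')$ and $\mathrm{in}(i)=\sum_{i'}m(i',i)$ are at most $w_i$. The boxes start and finish empty, so (P1) gives
$$\sum_i\bigl(w_i-\mathrm{out}(i)\bigr)+\sum_i\bigl(w_i-\mathrm{in}(i)\bigr)\le N.\tag{5}$$
We bound $\mathcal E$ from below by projections and from above by entropy.

*Lower bound.* The input is fixed, so the vectors $r_i$ are fixed. Call $\gamma$ *good* if $|\langle\gamma,z\rangle|\le\kappa\|z\|$ for every vector $z$ of the form $r_i$ or $r_i-r_{i'}$. By Hoeffding's inequality, some $\kappa=O(\sqrt\Lambda)$ makes at least $15/16$ of all $\gamma$ good.

For a far pair $(a,b)$, let $z=r_{j,a}-r_{j,b}$. Cauchy–Schwarz gives $1<\|\rho_{j,a}-\rho_{j,b}\|_1\le2\sqrt2\,\|z\|$, so $\|z\|\ge1/3$.

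For uniform $\gamma$, the fourth moment of $\langle\gamma,z\rangle$ is at most $3\|z\|^4$. By the Paley–Zygmund inequality, $|\langle\gamma,z\rangle|\ge\|z\|/2$ for at least $3/16$ of all $\gamma$. So at least $1/8$ of all $\gamma$ are good and satisfy $|\langle\gamma,z\rangle|\ge1/6$. The definition of the demands now gives
$$\sum_{\gamma\text{ good}}\frac{2^{-M}}\Delta\sum_{j,u}d^\gamma_{j\ell}(u)\,\langle\gamma,r_{j,u}\rangle\ \ge\ \frac F{48\Delta}.$$

The term of box $\gamma$ on the left equals $\sum_{i,i'}m^\gamma(i,i')\langle\gamma,r_{i'}-r_i\rangle$, apart from the contribution of born and lost mass. For good $\gamma$, that contribution is at most $\sqrt2\,\kappa\,2^{-M}N$. Hence
$$\frac F{48\Delta}\le\kappa\sum_{i,i'}m(i,i')\|r_i-r_{i'}\|+2\kappa N .$$
Use the inequality $\kappa a\le\frac1{96}+24\kappa^2a^2$ together with $\sum m(i,i')\le F/\Delta$. We obtain
$$F/\Delta=O(\Lambda)\,(\mathcal E+N).\tag{6}$$

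*Upper bound.* For a distribution $\rho$ on labels, put
$$H(\rho)=-\sum_i\bigl(\rho(i)+\tfrac1M\bigr)\ln\bigl(\rho(i)+\tfrac1M\bigr).$$
Then $|H|=O(\Lambda)$, and $H$ is $O(\Lambda)$-Lipschitz in the $\ell_1$ norm. Define
$$\hat\rho_{i'}=\bigl(1-\mathrm{in}(i')\bigr)\rho_{i'}+\sum_im(i,i')\rho_i .$$

The value of $H$ at a mixture exceeds its average over the components by their average relative entropy to the mixture, with all vectors shifted by $1/M$. For positive vectors $a,b$ with equal sums, $\sum a\ln(a/b)\ge\|\sqrt a-\sqrt b\|^2$.

Write $\hat r=\sqrt{\hat\rho_{i'}+1/M}$. We have $\|r_i-r_{i'}\|^2\le2\|r_i-\hat r\|^2+2\|r_{i'}-\hat r\|^2$, and the component $\rho_{i'}$ has weight at least $1/2$. Therefore
$$H(\hat\rho_{i'})-H(\rho_{i'})\ge\sum_im(i,i')\Bigl[H(\rho_i)-H(\rho_{i'})+\tfrac12\|r_i-r_{i'}\|^2\Bigr].\tag{7}$$
Sum over $i'$. The entropy terms on the right add up to $\sum_i(\mathrm{out}(i)-\mathrm{in}(i))H(\rho_i)$, which is $O(\Lambda N)$ in absolute value by (5).

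To bound the left side, consider the particles in store $u$ after the exchange at checkpoint $j$. Assign to each the label it had just after the last Link operation that it spent in a store. Distribute those with no such label according to $\rho_{j,u}$. Motion is independent of labels, so the resulting distribution is $\hat\rho_{j,u}$.

A particle's label at checkpoint $j+1$ differs from this assigned label only if it is being linked for the first time, or if its last link has been retired. Each birth and each retired end accounts for at most one such change. So
$$\sum_{j<T/\ell-1}\ \sum_u\|\rho_{j+1,u}-\hat\rho_{j,u}\|_1\le2(N+2K).$$
By the Lipschitz bound, the left sides of (7) telescope to $O(\Lambda)(N+K)$. Thus $\mathcal E=O(\Lambda)(N+K)$, and (6) completes the proof. ∎

## B.5 Proof of Theorem 4.2

**Lemma B.8.** *There is an absolute constant $c_0\ge2$ such that, if $(k,\Delta)$ is achievable and $\Delta\ge2$, then $(2k,\,c_0\Lambda^3\sqrt\Delta)$ is achievable.*

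*Proof.* Take any $2k$-valuation. We claim that for all $\ell$ and $\alpha$,
$$\nu_\ell(\alpha)=O\bigl(\Lambda\sqrt\Delta\,Q/\alpha\bigr).\tag{8}$$

Suppose first that $\theta=\alpha\Lambda\sqrt\Delta\le1$. Then $N\le Q/\theta$, and Lemmas B.5, B.6 and B.7 give
$$\nu_\ell(\alpha)\le\mathbb EF+16\,\mathbb E\sum_jX_j=O\!\left(\frac{\Lambda^2\Delta Q}\theta+\frac{Q\theta}{\alpha^2}\right).$$
This is (8).

Suppose instead that $\theta>1$. Sum the identity
$$\xi_j(u)^2=v_{(j+1)\ell}(u)^2-v_{j\ell}(u)^2-2v_{j\ell}(u)\,\xi_j(u)$$
over $j$ and $u$, and apply Lemma B.3 to motionless particles. This gives $\mathbb E\sum_{j,u}\xi_j(u)^2=O(Q)$. Every hit pair contains a cell with $|\xi_j(u)|\ge\alpha/2$, so $\nu_\ell(\alpha)=O(Q/\alpha^2)$. Since $1/\alpha<\Lambda\sqrt\Delta$, we again have (8).

For $\alpha<1/T$, use the trivial bound $\nu_\ell(\alpha)\le NT$. For larger $\alpha$, use (8). Then
$$\int_0^4\nu_\ell(\alpha)\,d\alpha=O(\Lambda^2\sqrt\Delta\,Q).$$
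There are at most $\Lambda$ values of $\ell$, so Lemma B.4 gives $\mathbb E\sum_t\langle v_t,d_t\rangle=O(\Lambda^3\sqrt\Delta)\,Q$. Now apply Lemma B.2. ∎

The empty strategy has error at most $4NT$, so $(1,4T)$ is achievable. After $r$ applications of Lemma B.8, we have an achievable pair with
$$k=2^r,\qquad\Delta\le(c_0\Lambda^3)^2\,(4T)^{2^{-r}}.$$
Taking $r=\lceil\log\log(4T)\rceil$ gives $k=O(\Lambda)$ and $\Delta\le2c_0^2\Lambda^6$. This proves Theorem 4.2. ∎
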